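# THE REGRET BOUND IS ALREADY TIGHT: A SHORT PROOF OF THE EXACT CONSTANT FOR TSALLIS-INF

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithmic regret coefficient of reduced variance $1/2$-Tsallis-INF on Bernoulli bandits was recently identified as an inverse square moment of a piecewise deterministic Markov process. Its normalized small gap limit is $C(c)=4/c^2+3/8+c^2/128$. We give a short, self-contained proof for every number of arms and every scale $c>0$. Earlier arguments control the singular cost $x^{-2}$ through recovery estimates and higher inverse moments. We need neither. The usual stability and penalty bound replaces this cost by a function of order $x^{-1}$ with the same stationary mean, and Fatou's lemma gives the matching lower bound. The proof also removes the restriction $\Delta_i\le1/2$ and gives an explicit error for the small gap limit.

## 1 Introduction

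Tsallis-INF has optimal regret rates in both adversarial and stochastic bandits (Zimmert & Seldin, 2021). The paper *The Price of a Fixed Scale* (Anonymous, 2026), called PFS below, determines its exact stochastic constant for the reduced variance estimator and the learning rate $c/\sqrt t$. When the gaps are small, an arm with gap $\Delta_i$ costs asymptotically $C(c)\Delta_i^{-1}\log T$, where

$$C(c)=\frac4{c^2}+\frac38+\frac{c^2}{128}\ \ge\ \frac{3+2\sqrt2}{8}.$$

No fixed scale therefore reaches the constant $1/2$ of Lai & Robbins (1985) for means near $1/2$.

Regret is a time average of $x^{-2}$ along a scaled gap process. The occupation measures of this process converge weakly, which bounds regret from below. The hard direction is the upper bound, because rare visits near zero could carry part of the regret. PFS excludes this by following the whole gap vector through its excursions and proving an inverse cube estimate.

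Our observation is that the ordinary analysis of follow the regularized leader (FTRL) already supplies the upper bound. If its stability term is kept unsimplified, it bounds regret by the time average of an explicit function $g(x)=O(1/x)$. This function is uniformly integrable simply because regret is logarithmic. Moreover, the generator $\mathcal A$ of the limiting process satisfies

$$\mathcal A(x^{-1})=g(x)-x^{-2}.$$

Thus $g$ and $x^{-2}$ have the same stationary mean, and the two bounds meet.

## 2 Related Work and Scope

The theorem is due to PFS. From that paper we keep the limiting process, the harmonic occupation measures, the telescoping of smooth tests, and the lower bound by weak convergence. Two of our calculations also appear there in other roles. Its Lemma 5 completes the square in the FTRL potential to prove a recovery estimate. Its Theorem 6 uses the tests $x$, $\log x$ and $1/x$ for plain importance weighting. We assume none of its results.

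Riou & Honda (2026) prove the analogous stationary formula for two arms, plain importance weighting and general bounded losses. They also prove convergence in distribution. Their treatment of the singularity again uses an escape estimate and an inverse moment of order above two. Our nonexplosion argument is the standard one, as in their Proposition 7. Zhan et al. (2025; 2026) use Lyapunov functions of the gap to obtain last iterate and identification rates.

The stability and penalty decomposition, the subtraction of the observed loss, and the self-bounding step follow Zimmert & Seldin (2021). The estimator comes from Zimmert & Lattimore (2019). Identifying weighted occupation limits through a stationary equation is familiar from decreasing step schemes (Lamberton & Pagès, 2002). The resolvent series and the subinvariance argument in Appendix A are classical tools for jump processes; see Biedrzycka & Tyran-Kamińska (2015, Section 3).

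The contribution here is the exact match between the FTRL bound and the stationary cost, together with the shorter proof built around it.

| Step | Proof in PFS | Proof given here |
|---|---|---|
| Singular cost | Joint recovery, strip estimates, inverse cube moment | FTRL bound and $\mathcal A(x^{-1})=g-x^{-2}$ |
| Baseline switch | Finite time ramp estimate | One family of tests in the limit equation |
| Invariance | Multidimensional martingale problem, semimartingale characteristics | A scalar linear ODE |
| Uniqueness | Petite sets, Harris recurrence | One interval crossed from every state |
| Small gaps | Diffusion limit with uniform moments | Three stationary identities |

## 3 Setup and Assumptions

There are $K\ge2$ arms with independent Bernoulli losses $\ell_{t,a}$ of means $\mu_a$, and $\Delta_i=\mu_i-\mu_1>0$ for $i\ge2$. Fix $c>0$ and put $\eta_t=c/\sqrt t$ and $r=c^2/16$. We write $\nu(f)=\int f\,d\nu$. The letter $\kappa$ denotes finite constants that may depend on $c$ and the instance, but not on time.

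### 3.1 The learner and its state

Let $\mathcal P$ be the probability simplex and let $\widehat L_0=0$. In round $t$ the learner draws $I_t$ from

$$p_t=\operatorname*{argmin}_{p\in\mathcal P}\Big\{\langle p,\widehat L_{t-1}\rangle-\frac4{\eta_t}\sum_a\sqrt{p_a}\Big\}. \tag{1}$$

It then sets $\widehat L_t=\widehat L_{t-1}+\widehat\ell_t$, where

$$B_{t,a}=\tfrac12\mathbf 1\{p_{t,a}\ge\eta_t^2\},\qquad \widehat\ell_{t,a}=B_{t,a}+\frac{\mathbf 1\{I_t=a\}}{p_{t,a}}(\ell_{t,a}-B_{t,a}). \tag{2}$$

The pseudo regret is $R_T=\sum_{t\le T}\sum_{i\ge2}\Delta_i\mathbb Ep_{t,i}$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Then $\mathbb E_t\widehat\ell_{t,a}=\mu_a$ and $\mathbb E_t|\widehat\ell_{t,a}|\le3/2$. Each round has finitely many possible histories, so all expectations at a fixed time are finite.

The minimizer in (1) is interior, and its Lagrange condition says that

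$$\widehat L_{t-1,a}-u_{t,a}\ \text{ does not depend on }a,\qquad\text{where } u_{t,a}=\frac2{\eta_t\sqrt{p_{t,a}}}. \tag{3}$$

We take $X_{t,i}=u_{t,i}/(\Delta_it)$ as the state of arm $i\ge2$. Unlike the estimated gap, it is positive whichever arm leads. When one arm is under discussion we drop its index and write

$$\gamma=\frac{c^2\Delta}8,\qquad x_0=\frac1{4\gamma},\qquad \theta=\frac{1/2-\mu_1}{\Delta},\qquad \lambda(x)=\frac4{c^2\Delta^2x^2},\qquad B(x)=\tfrac12\mathbf 1\{x\le x_0\}. \tag{4}$$

The following identities hold exactly in every round:

$$tp_{t,i}=\lambda(X_t),\qquad B_{t,i}=B(X_t),\qquad \frac1{2p_{t,i}}=\Delta t\,\gamma X_t^2. \tag{5}$$

Put $H_T=\sum_{t\le T}1/t$ and $\nu_{T,i}=H_T^{-1}\sum_{t\le T}t^{-1}\operatorname{Law}(X_{t,i})$. The first identity in (5) gives

$$\frac{R_T}{H_T}=\sum_{i\ge2}w_i\,\nu_{T,i}(x^{-2}),\qquad w_i=\frac4{c^2\Delta_i}. \tag{6}$$

### 3.2 The limiting process

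Arm $i$ has an associated piecewise deterministic Markov process (PDMP) on $(0,\infty)$. It moves with velocity $b(x)$ and jumps at rate $\lambda(x)$ from $x$ to $x+\sigma\gamma x^2$, where

$$b(x)=\frac{B(x)-\mu_1}{\Delta}-x,\qquad \sigma=2(\ell-B(x)),\qquad \ell\sim\operatorname{Bernoulli}(\mu_i). \tag{7}$$

Its generator is

$$\mathcal Af(x)=b(x)f'(x)+\lambda(x)\,\mathbb E_\sigma\big[f(x+\sigma\gamma x^2)-f(x)\big]. \tag{8}$$

Here $\sigma\in\{-1,1\}$ for $x\le x_0$ and $\sigma\in\{0,2\}$ for $x>x_0$. This is the generator (24) of PFS with both branches in one formula. We count an event with $\sigma=0$ as a jump.

## 4 Fixed scale asymptotics

**Theorem 1** (Exact coefficient and small gap limit). *Fix $K\ge2$ and $c>0$. Suppose that $0\le\mu_1<\mu_i\le1$ for all $i\ge2$ and*

$$c^2(1/2-\mu_1)<2. \tag{9}$$

*Then the PDMP of each arm $i\ge2$ is nonexplosive and has a unique invariant law $\pi_i$, and*

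$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{i=2}^K\frac4{c^2\Delta_i}\int_0^\infty x^{-2}\,\pi_i(dx). \tag{10}$$

*Moreover,*

$$\Big|\lim_{T\to\infty}\frac{R_T}{\log T}-C(c)\sum_{i=2}^K\frac1{\Delta_i}\Big|\le3r(r+3)(K-1). \tag{11}$$

*In particular, along any sequence of such instances with $\max_i\Delta_i^{(n)}\to0$,*

$$\lim_{n\to\infty}\frac{\lim_{T\to\infty}R_T^{(n)}/\log T}{\sum_{i=2}^K1/\Delta_i^{(n)}}=C(c). \tag{12}$$

*The minimum of $C$ is $(3+2\sqrt2)/8$, attained at $c^2/16=\sqrt2$.*

This contains Theorem 1 of PFS, which also assumes $\Delta_i\le1/2$ and does not state (11). Condition (9) is equivalent to $\theta<x_0$.

The proof is organized around the function

$$g(x)=\frac1x\Big(1+r\,\mathbb E_\sigma\frac{\sigma^2}{1+\sigma\gamma x}\Big), \tag{13}$$

whose two terms are the penalty and the stability cost of one arm. We establish the chain

$$\sum_iw_i\pi_i(x^{-2})\le\liminf_T\frac{R_T}{H_T}\le\limsup_T\frac{R_T}{H_T}\le\sum_iw_i\pi_i(g_i)=\sum_iw_i\pi_i(x^{-2}). \tag{14}$$

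Appendix A proves the final equality and evaluates its two sides. Appendix B proves the regret bound behind the last inequality. Appendix C passes to the limit.

## 5 Limitations

As in PFS, the horizon limit precedes the gap limit, and (11) is not a finite horizon estimate. Because we bypass recovery, we do not reprove the separate corollary of PFS on the finite expected time with a wrong leader. Its adaptive learners are also outside our scope.

## 6 Conclusion

For this learner, the stability and penalty bound is asymptotically an equality. Once the occupation law is identified, the exact regret coefficient follows from that bound and Fatou's lemma.

## Guide to the results and proofs

| Result | Location | Role |
|---|---|---|
| Lemma 1 | A.1 | Enlarges the class of test functions |
| Lemma 2 | A.2 | Identifies stationary solutions with the invariant law |
| Lemma 3 | A.3 | Evaluates the stationary cost |
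| Lemma 4 | B | Bounds regret by the occupation average of $g$ |
| Lemma 5 | C.1 | Shows that occupation limits are stationary solutions |
| Theorem 1 | C.2 | Combines the five lemmas |

## A The PDMP and its stationary equation

This appendix concerns the process of one arm and assumes (9). Call a probability measure $\nu$ on $(0,\infty)$ a *stationary solution* if

$$\nu(x+x^{-2})<\infty,\qquad \nu\{x_0\}=0,\qquad \nu(\mathcal Af)=0\quad\text{for all }f\in C_c^\infty(0,\infty).$$

We show that such a measure is the unique invariant law and estimate its cost. Existence will come from the learner in Appendix C.

### A.1 Test functions

The definitions give

$$|\sigma|\le2,\qquad 1+\sigma\gamma x\ge\frac34,\qquad \lambda(x)\gamma x^2=\frac1{2\Delta},\qquad \lambda(x)(\gamma x)^2=r. \tag{15}$$

Hence, if $f$ is continuous and is $C^1$ off $x_0$, then wherever $f'(x)$ exists,

$$|\mathcal Af(x)|\le|b(x)f'(x)|+\frac1\Delta\sup_{y\ge3x/4}|f'(y)|. \tag{16}$$

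Since $\mathbb E_\sigma\sigma=2(\mu_i-B(x))$, the generator can also be written as

$$\mathcal Af(x)=(1-x)f'(x)+\lambda(x)\,\mathbb E_\sigma\big[f(x+\sigma\gamma x^2)-f(x)-\sigma\gamma x^2f'(x)\big].$$

With $z=\sigma\gamma x$, use $z-\log(1+z)=z^2\int_0^1s(1+sz)^{-1}ds$ and $(1+z)^{-1}-1+z=z^2/(1+z)$. This yields

$$\mathcal Ax=1-x,\qquad \mathcal A\log x=\frac1x-1-rk(x),\qquad \mathcal A(x^{-1})=g(x)-x^{-2}, \tag{17}$$

where $k(x)=\mathbb E_\sigma\int_0^1 s\sigma^2(1+s\sigma\gamma x)^{-1}ds$. Note that $g$ is continuous off $x_0$ and

$$0\le g(x)\le(1+4r)/x. \tag{18}$$

**Lemma 1** (Admissible tests). *Let $\nu$ be a stationary solution. Then $\nu(\mathcal Af)=0$ whenever $f$ is continuous, is $C^1$ off $x_0$, and satisfies $|f'(x)|\le M(1+x^{-2})$ for some $M$.*

*Proof.* By (16), every such function satisfies $|\mathcal Af|\le\kappa M(x+x^{-2})$ off $x_0$, and this bound is $\nu$-integrable.

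Take $\chi\in C_c^\infty(\mathbb R)$ equal to one near zero and put $f_n(x)=\chi(n^{-1}\log x)f(x)$. Since $|f(x)|/x=O(1+x^{-2})$, the $f_n$ satisfy the derivative bound with a common constant. Also $\mathcal Af_n\to\mathcal Af$ off $x_0$. By dominated convergence we may therefore assume that $f$ has compact support.

The mollifications of such an $f$ converge to it uniformly. Their derivatives are uniformly bounded and converge to $f'$ off $x_0$. Dominated convergence applies again. ∎

### A.2 Invariance and uniqueness

**Lemma 2** (Invariant law). *The PDMP is nonexplosive and has at most one invariant law. Every stationary solution is invariant.*

*Proof.* Put $\theta^+=\max\{\theta,0\}$. Because $\theta<x_0$, the velocity $b(x)$ has the sign of $\theta-x$, and $|b(x)|\ge|x-\theta^+|$. The flow $\varphi_t(x)$ thus moves monotonically toward $\theta^+$. Let $\zeta(x)\le\infty$ be the time at which it would reach zero. Its position and speed are bounded and $\lambda(x)$ is proportional to $x^{-2}$, so

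$$\int_0^{\zeta(x)}\lambda(\varphi_t(x))\,dt=\infty. \tag{19}$$

A jump therefore occurs before $\zeta(x)$, and the process can be built one jump at a time.

**Nonexplosion.** For $V=x+1/x$, (17) and (18) give $\mathcal AV\le\kappa$. The jump rate is bounded until the exit time $\tau_n$ from $(1/n,n)$, and Dynkin's formula gives $n\,\mathbb P_x(\tau_n\le t)\le V(x)+\kappa t$. Hence $\tau_n\to\infty$ almost surely. Write $P_t$ for the transition semigroup and $U=\int_0^\infty e^{-t}P_t\,dt$ for its resolvent, which is a probability kernel.

**Uniqueness.** At position $y$, upward jumps have positive rate and size at least $\gamma y^2$. From any starting point, with positive probability, finitely many quick upward jumps take the process above $x_0+1$, and it then flows down to $x_0$ without jumping. Thus $U(x,N)>0$ for every $x$ and every Borel set $N\subset(x_0,x_0+1)$ of positive Lebesgue measure. An invariant law $\pi=\pi U$ charges all these sets, so no two invariant laws are mutually singular.

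Suppose that $\pi\ne\pi'$ are invariant. Then $(\pi-\pi')^+P_t\ge(\pi-\pi')^+$, and equality holds because the masses agree. The same is true of the negative part. Normalizing the two parts gives mutually singular invariant laws, a contradiction.

**Invariance.** Define positive kernels

$$Gh(x)=\int_0^{\zeta(x)}h(\varphi_t(x))\,e^{-\int_0^t(1+\lambda(\varphi_s(x)))ds}\,dt,\qquad Jh(x)=\lambda(x)\,\mathbb E_\sigma h(x+\sigma\gamma x^2).$$

By (19), $G(1+\lambda)=1$. Splitting a path at its jump times gives $U=\sum_{n\ge0}G(JG)^n$.

Let $h$ be continuous with compact support in $(0,\infty)\setminus\{\theta\}$, and put $f=Gh$. Then $f$ is bounded and vanishes near $\theta^+$. The substitution $y=\varphi_t(x)$ gives

$$f(x)=\int_x^{\theta^+}\frac{h(y)}{b(y)}\exp\Big(-\int_x^y\frac{1+\lambda(z)}{b(z)}\,dz\Big)dy.$$

So $f$ is continuous, is $C^1$ off $x_0$, and solves $bf'=(1+\lambda)f-h$ there. Equivalently, $\mathcal Af=f+Jf-h$. Since $|b|$ is bounded below away from $\theta^+$, we have $|f'|=O(1+x^{-2})$.

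For a stationary solution $\nu$, Lemma 1 now gives $\nu(h)=\nu(Gh+JGh)$. The measures $\nu$ and $\nu G+\nu JG$ therefore agree off the point $\theta$. Both give the function $1+\lambda$ the finite integral $1+\nu(\lambda)$, so they agree everywhere. Iterating $\nu=\nu G+\nu JG$ yields

$$\nu\ge\sum_{n\ge0}\nu G(JG)^n=\nu U.$$

Both sides are probabilities, so $\nu=\nu U$. Finally, for bounded Borel $h$, the function $m(t)=\nu(P_th)$ satisfies $m(t)=e^t\int_t^\infty e^{-s}m(s)\,ds$. Hence $m'=0$, and $\nu$ is invariant. ∎

### A.3 The cost as the gap vanishes

**Lemma 3** (Stationary cost). *Every stationary solution satisfies*

$$\nu(g)=\nu(x^{-2}),\qquad \Big|\nu(x^{-2})-\frac{(r+1)(r+2)}2\Big|\le6r(r+3)\gamma.$$

*Proof.* Lemma 1 applies to the three functions in (17) and gives

$$\nu(x)=1,\qquad \nu(x^{-1})=1+r\nu(k),\qquad \nu(x^{-2})=\nu(g).$$

For $0\le s\le1$ we have

$$\Big|\frac{\sigma^2}{1+s\sigma\gamma x}-1\Big|\le12\gamma x.$$

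Indeed, if $x\le x_0$, then $\sigma=\pm1$ and the left side is at most $4\gamma x/3$. If $x>x_0$, the left side is at most $3$, while $\gamma x>1/4$.

It follows that $|k(x)-1/2|\le6\gamma x$ and $|g(x)-(1+r)/x|\le12r\gamma$. Therefore

$$|\nu(x^{-1})-(1+r/2)|\le6r\gamma,\qquad |\nu(x^{-2})-(1+r)\nu(x^{-1})|\le12r\gamma.$$

Combining these inequalities proves the claim. ∎

## B The stability and penalty bound

We now carry out the usual FTRL analysis, keeping the denominator of the stability term. The calculation is valid whichever arm leads.

**Lemma 4** (Regret bound). *For each $\delta\in(0,1)$ there is $\kappa_\delta<\infty$ such that, for all $T$,*

$$(1-\delta)\frac{R_T}{H_T}\le\sum_{i\ge2}w_i\,\nu_{T,i}(g_i)+\frac{\kappa_\delta}{H_T}. \tag{20}$$

*Proof.* Define

$$\Phi_t(L)=\max_{q\in\mathcal P}\Big\{L_1-\langle q,L\rangle+\frac4{\eta_t}\Big(\sum_a\sqrt{q_a}-1\Big)\Big\}.$$

Taking $q=e_1$ shows that $\Phi_t\ge0$. Adding a constant to all coordinates of $L$ leaves $\Phi_t$ unchanged. At $L=\widehat L_{t-1}$ the maximizer is $p_t$. Fix $t\ge\max\{2,c^2\}$, drop the index $t$ from $p,u,X,\eta$, and put $\varepsilon=1-p_1$.

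**Penalty.** Using $q=p$ in $\Phi_{t-1}$ and then (5),

$$\Phi_t(\widehat L_{t-1})-\Phi_{t-1}(\widehat L_{t-1})\le\frac4c\big(\sqrt t-\sqrt{t-1}\big)\sum_{i\ge2}\sqrt{p_i}\le\sum_{i\ge2}\frac{w_i}{tX_i}+\kappa t^{-3/2}. \tag{21}$$

**Stability.** Put $v_a=\widehat\ell_{t,a}-\ell_{t,I_t}$. By (3), $\Phi_t(\widehat L_{t-1})=\Phi_t(u)$ and $\Phi_t(\widehat L_t)=\Phi_t(u+v)$. Since $4/\eta=2u_a\sqrt{p_a}$,

$$\begin{aligned}\Phi_t(\widehat L_t)-\Phi_t(\widehat L_{t-1})&=v_1-\langle p,v\rangle+\max_{q\in\mathcal P}\sum_a\big[(p_a-q_a)v_a-u_a(\sqrt{q_a}-\sqrt{p_a})^2\big]\\&\le v_1-\langle p,v\rangle+\sum_a\frac{p_av_a^2}{u_a+v_a}.\end{aligned} \tag{22}$$

The second line maximizes each bracket as a quadratic in $\sqrt{q_a}$. It requires $u_a+v_a>0$, which is checked in the two cases below. By unbiasedness, $\mathbb E_t[v_1-\langle p,v\rangle]=-\sum_{i\ge2}\Delta_ip_i$.

Suppose that $a$ is not played. Then $|v_a|\le1$ and $u_a\ge2/\eta\ge2$, so $u_a+v_a\ge1/\eta$. The expected contribution of unplayed arms to the sum in (22) is at most $\eta\sum_ap_a(1-p_a)\le2\eta\varepsilon$.

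Suppose that $a$ is played. Put $\sigma_a=2(\ell_{t,a}-B_{t,a})$ and $y_a=\sigma_a/(2p_a)$, so that $v_a=(1-p_a)y_a$. A negative $y_a$ requires $\sigma_a=-1$ and $\sqrt{p_a}\ge\eta$, whence $y_a\ge-u_a/4$. Therefore

$$u_a+v_a\ge(1-p_a)(u_a+y_a)>0.$$

This case has probability $p_a$, so its expected contribution is at most

$$(1-p_a)\,\mathbb E_t\frac{\sigma_a^2}{4(u_a+y_a)}.$$

For $a=1$ this is at most $\eta\varepsilon$. For $a=i\ge2$, (5) gives $u_i+y_i=\Delta_itX_i(1+\sigma_i\gamma_iX_i)$. Since $w_ir=1/(4\Delta_i)$, the contribution is at most $(w_i/t)\big(g_i(X_i)-1/X_i\big)$.

**Summation.** Adding (21) and the conditional expectation of (22) gives

$$\mathbb E_t\Phi_t(\widehat L_t)-\Phi_{t-1}(\widehat L_{t-1})\le-\sum_{i\ge2}\Delta_ip_i+\sum_{i\ge2}\frac{w_i}t\,g_i(X_i)+3\eta\varepsilon+\kappa t^{-3/2}.$$

After a deterministic time, $3\eta\le\delta\min_i\Delta_i$, and then $3\eta\varepsilon\le\delta\sum_i\Delta_ip_i$. Take expectations, sum from that time to $T$, and use $\Phi_T\ge0$. The earlier rounds and the initial potential contribute a constant. ∎

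## C Occupation limits and proof of the theorem

Lemma 4 supplies tightness. A one step expansion on compact sets then identifies every occupation limit.

### C.1 Occupation identification

**Lemma 5** (Occupation limits). *For each $i\ge2$,*

$$\sup_T\nu_{T,i}(x+x^{-2})<\infty. \tag{23}$$

*Under (9), every weak limit of $\nu_{T,i}$ along a sequence $T\to\infty$ is a stationary solution.*

*Proof.* **Moments.** By (18), $g_i(x)\le x^{-2}/4+(1+4r)^2$. Insert this in (20) with $\delta=1/2$ and use (6). This bounds $R_T/H_T$, and hence every $\nu_{T,i}(x^{-2})$.

In each round some arm has probability at least $1/K$. Comparing arm $i$ with that arm in (3) gives

$$u_{t,i}\le\frac{2\sqrt{Kt}}c+\sum_a|\widehat L_{t-1,a}|.$$

The right side has mean $O(t)$. Thus $\sup_t\mathbb EX_{t,i}<\infty$, which proves (23).

**Stationary equation.** Fix $i$ and $f\in C_c^\infty(0,\infty)$, extended by zero to $\mathbb R$. By (3), the scaled estimated gap is

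$$\xi_t:=\frac{\widehat L_{t-1,i}-\widehat L_{t-1,1}}{\Delta t}=X_t-\frac{u_{t,1}}{\Delta t},\qquad\text{and}\qquad \xi_{t+1}=\frac t{t+1}\Big(\xi_t+\frac{\widehat\ell_{t,i}-\widehat\ell_{t,1}}{\Delta t}\Big).$$

Put $d_t=t\,\mathbb E_t[f(\xi_{t+1})-f(\xi_t)]$. Treating the translation and the contraction separately shows that, on every history,

$$|d_t|\le3\|f'\|_\infty/\Delta+\sup_x|xf'(x)|.$$

The function $\mathcal Af$ is also bounded, by (16).

Now consider the event that $X_{t,j}\in[1/M,M]$ for all $j\ge2$. In the following estimates the constants are deterministic and may depend on $f$ and $M$. By (5), $p_{t,1}=1-O(1/t)$. So for large $t$ the estimate $\widehat\ell_{t,1}$ is bounded and $\xi_t=X_t+O(t^{-1/2})$. With $\sigma=2(\ell_{t,i}-B_{t,i})$, (5) splits the update as

$$\xi'=\xi_t+\frac1{t+1}\Big(\frac{B(X_t)-\widehat\ell_{t,1}}\Delta-\xi_t\Big),\qquad \xi_{t+1}=\xi'+\mathbf 1\{I_t=i\}\frac t{t+1}\sigma\gamma X_t^2.$$

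The first step has size $O(1/t)$ and conditional mean $b(X_t)/t+O(t^{-3/2})$. Taylor's formula gives

$$t\,\mathbb E_t[f(\xi')-f(\xi_t)]=b(X_t)f'(X_t)+O(t^{-1/2}).$$

The second step occurs with probability $\lambda(X_t)/t$ and starts from $\xi'=X_t+O(t^{-1/2})$. Since $f$ is Lipschitz,

$$t\,\mathbb E_t[f(\xi_{t+1})-f(\xi')]=\lambda(X_t)\,\mathbb E_\sigma[f(X_t+\sigma\gamma X_t^2)-f(X_t)]+O(t^{-1/2}).$$

Thus $d_t=\mathcal Af(X_t)+O(t^{-1/2})$ on this event.

The sum $\sum_{t\le T}\mathbb Ed_t/t$ telescopes and is bounded, and $\sum_tt^{-3/2}$ converges. Off the event we use the global bounds on $d_t$ and $\mathcal Af$. Altogether,

$$|\nu_{T,i}(\mathcal Af)|\le\frac{\kappa_{f,M}}{H_T}+\kappa_f\sum_{j\ge2}\nu_{T,j}\big([1/M,M]^c\big).$$

Let $T\to\infty$ and then $M\to\infty$. By (23),

$$\nu_{T,i}(\mathcal Af)\longrightarrow0. \tag{24}$$

**The switch.** Let $\nu$ be a weak limit of $\nu_{T,i}$. It inherits the moment bound (23). Since $\mathcal Af$ may be discontinuous at $x_0$, we record the baseline as a second coordinate. The pair $(X_t,B_{t,i})$ lies in

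$$S=\big((0,x_0]\times\{1/2\}\big)\cup\big([x_0,\infty)\times\{0\}\big).$$

Define $b$, $\sigma$ and $\mathcal Af$ on $S$ by using the second coordinate in place of $B(x)$. The bound (16) still holds, and $\mathcal Af$ is now bounded and continuous. The harmonic laws of the pair are tight on $S$. Along a further subsequence they converge to a law $\tilde\nu$ with first marginal $\nu$. By (24), $\tilde\nu(\mathcal Af)=0$ for every $f\in C_c^\infty(0,\infty)$.

Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi'(0)=1$, and for large $n$ put $f_n(x)=\psi(n(x-x_0))/n$. Then $\mathcal Af_n\to b\,\mathbf 1\{x=x_0\}$ pointwise, and the convergence is bounded by (16). Hence

$$(\theta-x_0)\,\tilde\nu\{(x_0,1/2)\}+(-\mu_1/\Delta-x_0)\,\tilde\nu\{(x_0,0)\}=0.$$

Both coefficients are negative, the first by (9). Therefore $\nu\{x_0\}=0$. Off $x_0$ the second coordinate equals $B(x)$, so $\nu(\mathcal Af)=\tilde\nu(\mathcal Af)=0$. ∎

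### C.2 Completion of Theorem 1

By (23), each family $(\nu_{T,i})_T$ is tight on $(0,\infty)$. Its subsequential limits are stationary solutions by Lemma 5. By Lemma 2 they are invariant and all coincide. Thus the invariant law $\pi_i$ exists, is unique, and is a stationary solution, and $\nu_{T,i}\Rightarrow\pi_i$.

The function $x^{-2}$ is continuous and nonnegative, so $\liminf_T\nu_{T,i}(x^{-2})\ge\pi_i(x^{-2})$. With (6), this is the first inequality in (14).

The function $g_i$ is continuous $\pi_i$-almost everywhere. By (18) and (23), $\sup_T\nu_{T,i}(g_i^2)<\infty$. Hence $\nu_{T,i}(g_i)\to\pi_i(g_i)$. Letting $T\to\infty$ and then $\delta\downarrow0$ in (20) gives the last inequality in (14). Lemma 3 gives the equality that closes the chain. Since $H_T/\log T\to1$, (10) follows.

Next,

$$w_i\gamma_i=\frac12,\qquad w_i\,\frac{(r+1)(r+2)}2=\frac{(r+1)(r+2)}{8r\Delta_i}=\frac{C(c)}{\Delta_i}.$$

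Multiplying the estimate of Lemma 3 by $w_i$ and summing proves (11). After division by $\sum_i1/\Delta_i$, the error is at most $3r(r+3)\max_i\Delta_i$, which proves (12). Finally,

$$C(c)=\frac38+\frac1{4r}+\frac r8\ge\frac{3+2\sqrt2}8,$$

with equality exactly when $r=\sqrt2$. ∎

## D Standard facts used

Beyond elementary measure theory, the proof uses two groups of textbook facts.

**Weak convergence** (Billingsley, 1999, Chapter 1). A tight sequence of probabilities has a weakly convergent subsequence. If $\nu_n\Rightarrow\nu$, then $\liminf\nu_n(h)\ge\nu(h)$ for every continuous $h\ge0$. If instead $h$ is Borel and continuous $\nu$-almost everywhere, with $\sup_n\nu_n(h^2)<\infty$, then $\nu_n(h)\to\nu(h)$.

**Construction of a PDMP** (Davis, 1993, Sections 24–26). A process $Y$ built one jump at a time from a flow, a jump rate and a jump law is Markov when its jumps do not accumulate. Let $\tau$ be its exit time from a relatively compact interval on which the rate is bounded and from which all jumps land in a compact set. Then for $V\in C^1$, Dynkin's formula reads

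$$\mathbb E_xV(Y_{t\wedge\tau})=V(x)+\mathbb E_x\int_0^{t\wedge\tau}\mathcal AV(Y_s)\,ds.$$
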